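\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Rad}{\hat{\mathfrak{R}}_n}
\newcommand{\Rrob}{R_{\mathrm{rob}}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\Enc}{\operatorname{Enc}}

\title{The limits of adversarial risk bounds via function transformation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khim and Loh bound the adversarial risk of a norm-constrained neural network at the rate $n^{-1/2}$ by passing to a transformed function, whose loss can be much larger than the adversarial loss. We determine the best size-independent rate available to a transformation that keeps the exact empirical adversarial loss, even if it may replace the network by an arbitrary new predictor. Up to logarithms, this rate is $n^{-1/4}$ for every $\ell_p$-adversary with $2\le p\le\infty$. The lower bound holds for one hidden layer, and it survives if the transformation may output $e^{c\sqrt n}$ candidates, of which only the best is judged. The rate is attained at every fixed depth by a new \emph{midpoint transformation}, with no dependence on the width, the dimension, the perturbation radius, or the dual norm of the weights. For $p=\infty$, this transformation needs exponentially fewer samples than the untransformed network.
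\end{abstract}

\section{Introduction}

Neural networks can be fooled by small perturbations of their inputs \citep{szegedy}. The standard remedy is to train against the worst perturbation of each example \citep{madry}, which raises a statistical question: what does robustness on the training set imply about robustness on new data?

\citet{khim} approach this question by transforming the predictor. For linear classifiers, their supremum transform $\Psi$ represents the adversarial loss exactly. For networks, they use a tree transform $T$, whose loss is only an upper bound. The transformed networks have Rademacher complexity $O(n^{-1/2})$ regardless of width and dimension, provided the first-layer weights are also bounded in the norm dual to that of the adversary. Their bound thus pays twice for robustness: its empirical term is inflated, and its complexity term involves the radius and the dual norm.

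Later work has bounded the complexity of the exact loss, at the price of factors that grow with the width or the dimension \citep{awasthi,xiao22,mustafa}. \citet{xiao24} reduce the explicit factors to logarithms, but their bound involves entrywise $\ell_1$-norms of the weight matrices and the Euclidean size of the perturbations. These again grow with width and dimension on the class that Khim and Loh analyze. \citet{yin} show that for $\ell_\infty$-adversaries and Euclidean weight constraints, the Rademacher complexity of $\Psi$ must depend on the dimension.

A lower bound for $\Psi$ leaves a natural escape. A transformation need not certify the network it is given. It could first repair the network, by smoothing it \citep{cohen}, pruning it, or reshaping its decision regions \citep{bungert}, and then certify the result. Changing the predictor is known to help. Some VC classes can be learned robustly only by improper rules \citep{mhs}, and rules that retrain on many subsamples and take a vote achieve the non-adversarial rates for all VC classes \citep{montasser,hanneke}. We do not know of an earlier result on how much can be gained by transforming a single trained network.

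In this paper, we answer that question up to logarithmic factors. Consider networks of norm $\alpha$, data of norm $R$, and margin $\rho$, so that the non-adversarial sample complexity is of order $(\alpha R/\rho)^2$. We show that \emph{every} transformation needs about $(\alpha R/\rho)^4$ samples before zero empirical adversarial loss guarantees a small adversarial risk. The hard networks fit the sample robustly, yet they are statistically independent of the information that a repair would need. We then construct a transformation for which about $(\alpha R/\rho)^4$ samples suffice, at every radius and with no dual-norm constraint. Repair can matter a great deal: for $p=\infty$, the untransformed network needs $\exp(c(\alpha R/\rho)^2)$ samples. As a by-product, we remove the radius and the dual norm from the $n^{-1/2}$ bound of Khim and Loh.

Section~\ref{sec:setup} fixes the framework, and Section~\ref{sec:main} states the results. The lower bounds are proved in Section~\ref{sec:lower} and the upper bounds in Section~\ref{sec:upper}. Section~\ref{sec:disc} lists open questions. The published results we use are stated in Appendix~\ref{app}.

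\medskip\noindent\textbf{Notation:} The letters $C$ and $c$ denote positive absolute constants that may change between occurrences, and $[k]=\{1,\dots,k\}$. For matrices, $\|A\|_\infty$ is the largest $\ell_1$-norm of a row, and $\|A\|_{\rm op}$ and $\|A\|_F$ are the spectral and Frobenius norms. We write $\circ$ for the entrywise product. For $u\in\R^N$, let $\av(u_i)=\frac1N\sum_iu_i$, $\langle u,u'\rangle_{\av}=\av(u_iu_i')$, and $\|u\|_{\av}=\av(u_i^2)^{1/2}$.

\section{Problem setup}\label{sec:setup}

Let $\X=\{x\in\R^m:\|x\|_2\le R\}$. We observe $n\ge3$ points $z_i=(x_i,y_i)$, drawn i.i.d.\ from a distribution $P$ on $\X\times\{\pm1\}$. The adversary adds to $x$ a vector from the $\ell_p$-ball $B(\varepsilon)$ of radius $\varepsilon$. We let $q$ be the exponent dual to $p$.

\subsection{Risk and losses}

We use the indicator loss and the margin loss,
\[
\ell_{01}(g,z)=\mathbf 1\{yg(x)\le0\},\qquad
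\ell_\rho(g,z)=\min\{1,\max\{0,1-yg(x)/\rho\}\}.
\]
The adversarial risk of $g:\R^m\to\R$ is
\[
\Rrob(\ell,g)=\E\sup_{w\in B(\varepsilon)}\ell\big(g,(x+w,y)\big).
\]
The supremum transform is $\Psi f(x,y)=y\min_{w\in B(\varepsilon)}yf(x+w)$. For such a label-dependent function, the loss is computed with $\Psi f(x,y)$ in place of $g(x)$. Thus $\ell(\Psi f,z)$ is the exact adversarial loss of $f$ at $z$.

\subsection{Function classes and Rademacher complexity}

Fix increasing $1$-Lipschitz activations $s_1,\dots,s_d$ with $s_l(0)=0$. The class $\F$ consists of the networks
\[
f(x)=A^{(d+1)}s_d\big(A^{(d)}\cdots s_1(A^{(1)}x)\big)
\]
of arbitrary widths such that every row of $A^{(1)}$ has $\ell_2$-norm at most $\alpha_1$, and $\|A^{(l)}\|_\infty\le\alpha_l$ for $l\ge2$. We put $\alpha=\prod_l\alpha_l$. The empirical Rademacher complexity of a class $\mathcal G$ is $\Rad(\mathcal G)=\frac1n\E_\sigma\sup_{g\in\mathcal G}\sum_i\sigma_ig(z_i)$.

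If the rows of $A^{(1)}$ also have $\ell_q$-norm at most $\alpha_{1,q}$, then Lemma~2 of \citet{khim} gives
\begin{equation}\label{eq:KL}
\Rad(T\F)\le\alpha\Big(R+\frac{\varepsilon\alpha_{1,q}}{\alpha_1}\Big)\frac{\sqrt{2d\log2}+1}{\sqrt n}.
\end{equation}
That lemma is stated under Frobenius-norm constraints, but its proof uses them only to bound the $\ell_2$-norm of a single row of $A^{(1)}$. So $\F$ is the class to which the argument applies, and all our results concern $\F$.

\section{Main results}\label{sec:main}

By a \emph{transformation} we mean any map $\Gamma$ from $\F$ to functions $\R^m\to\R$. It may depend on $p,\varepsilon,\rho$, and $n$, but not on the sample. We ask for the smallest $r_n$ such that, for every $P$ and with high probability,
\begin{equation}\label{eq:goal}
\Rrob(\ell_{01},\Gamma f)\le\frac1n\sum_{i=1}^n\ell_\rho(\Psi f,z_i)+\frac{\alpha R}{\rho}\,r_n+o(1)
\qquad\text{for all }f\in\F,
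\end{equation}
where the last term accounts for the confidence level. With $T$ in place of $\Psi$, the bound \eqref{eq:KL} gives $r_n=O(n^{-1/2})$ whenever $\varepsilon\alpha_{1,q}\le R\alpha_1$.

\subsection{A lower bound for all transformations}

Our lower bound allows $\Gamma$ to return a long list of predictors.

\begin{theorem}\label{thm:lower}
Let $d=1$ with the ReLU activation, let $2\le p\le\infty$, and let $n\ge C$. There are a dimension $m\le\sqrt n\log^Cn$, a radius $\varepsilon\le Rm^{1/p-1/2}$, and a margin
\[
\rho\ge\frac{\alpha R}{n^{1/4}\log^Cn}
\]
with the following property. Suppose $\Gamma$ assigns to each $f\in\F$ a set $\Gamma f$ of at most $e^{\sqrt n/100}$ functions $\R^m\to\R$. Then there is a distribution $P$ such that:
\begin{enumerate}
\item[(i)] $\Rrob(\ell_\rho,f^*)=0$ for some $f^*\in\F$;
\item[(ii)] with probability at least $1-1/n$, some $f\in\F$ satisfies
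\[
\sum_{i=1}^n\ell_\rho(\Psi f,z_i)=0\qquad\text{and}\qquad\Rrob(\ell_{01},g)\ge\frac25\quad\text{for every }g\in\Gamma f.
\]
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:pf-lower}. In particular, \eqref{eq:goal} forces $r_n\ge n^{-1/4}\log^{-C}n$.

\begin{remark}
The bound on $\varepsilon$ lets us take $\alpha_{1,q}=m^{1/2-1/p}\alpha_1$, for which $\varepsilon\alpha_{1,q}\le R\alpha_1$. So on the very same class, the tree transform has complexity $O(\alpha R/\sqrt n)$, which is $o(\rho)$. More generally, suppose a transformed class with complexity $o(\rho)$ has a loss that dominates the adversarial loss of $f$, or of any repaired version of $f$. Then on the networks in (ii), its empirical loss is at least $2/5-o(1)$, although the exact one is zero.
\end{remark}

\begin{remark}\label{rem:advice}
Since the entire list fails, it does not help to tune the repair on the data, or to give it $c\sqrt n$ bits of advice about $P$. The proof also covers a repair that is shown $c\sqrt n/\log n$ examples from the support of $P$, chosen as helpfully as possible. Up to logarithms, this number equals the non-adversarial sample complexity $(\alpha R/\rho)^2$. The theorem does not apply to rules that retrain on the full sample, such as those of \citet{montasser} and \citet{hanneke}.
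\end{remark}

\subsection{The midpoint transformation}

Two perturbation balls intersect exactly when both contain the midpoint of their centers. That midpoint is within Euclidean distance $R$ of each center, however large the balls are. We therefore consult the network only on such short perturbations, and we overwrite its values elsewhere.

\begin{definition}
Let $B^\circ=B(\varepsilon)\cap\{w:\|w\|_2\le R\}$ and $\Psi^\circ f(x,y)=y\min_{w\in B^\circ}yf(x+w)$. The \emph{midpoint transform} of $f$ is
\[
\M f(\xi)=\sup\big\{\Psi^\circ f(x,+1):x\in\X,\ \|\xi-x\|_p\le\varepsilon\big\},
\]
with $\M f(\xi)=0$ if there is no such $x$.
\end{definition}

This is a morphological opening in which the erosion uses a smaller set than the dilation. \citet{bungert} observed that the usual opening never increases the adversarial risk, and the same is true here.

\begin{proposition}\label{prop:mid}
For every continuous $f$, every $z=(x,y)$ with $x\in\X$, and $\ell\in\{\ell_{01},\ell_\rho\}$,
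\[
\sup_{w\in B(\varepsilon)}\ell\big(\M f,(x+w,y)\big)\le\ell(\Psi^\circ f,z)\le\ell(\Psi f,z).
\]
\end{proposition}

The main work is to bound the complexity of $\Psi^\circ\F$.

\begin{theorem}\label{thm:upper}
For all $p\in[1,\infty]$, $\varepsilon>0$, $m$, and $d\ge1$, and for every sample,
\[
\Rad(\Psi^\circ\F)\le C\alpha R\Big(\frac dn\Big)^{1/4}\log^Cn.
\]
\end{theorem}

Both results are proved in Section~\ref{sec:upper}. Together with Lemma~\ref{lem:standard}(a), they give the following risk bound.

\begin{corollary}\label{cor:risk}
With probability at least $1-\delta$, every $f\in\F$ satisfies
\[
\Rrob(\ell_\rho,\M f)\le\frac1n\sum_{i=1}^n\ell_\rho(\Psi f,z_i)+\frac{C\alpha R}{\rho}\Big(\frac dn\Big)^{1/4}\log^Cn+3\sqrt{\frac{\log(2/\delta)}{2n}}.
\]
\end{corollary}

This matches Theorem~\ref{thm:lower} up to logarithms. The next result shows that the change of predictor is essential. It also shows that a lower bound for $\Psi$ alone could not have implied Theorem~\ref{thm:lower}.

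\begin{proposition}\label{prop:identity}
Let $d=1$ with the ReLU activation, and let $p=\infty$. For every $n$, there are $m$, $\varepsilon\le R$, $\rho\ge c\alpha R/\sqrt{\log n}$, and $P$ such that, for almost every sample, some $f\in\F$ has $\sum_i\ell_\rho(\Psi f,z_i)=0$ and $\Rrob(\ell_{01},f)\ge1/2$. The first-layer rows of $f$ have $\ell_1$-norm at most $\alpha_1$.
\end{proposition}

\subsection{A radius-free tree transform}

The midpoint transform also improves the bound of Khim and Loh on its own terms. Their transform can be written as interval propagation \citep{gowal}. Let $a_j$ be the rows of $A^{(1)}$, and let $\omega(a)=\varepsilon\|a\|_q$. Start from $\underline t_j=a_j^\top x-\omega(a_j)$ and $\overline t_j=a_j^\top x+\omega(a_j)$. For $l=1,\dots,d$, write $A^{(l+1)}=A_+-A_-$ for the split into positive and negative parts, and update
\begin{equation}\label{eq:ibp}
(\underline t,\overline t)\leftarrow\big(A_+s_l(\underline t)-A_-s_l(\overline t),\ A_+s_l(\overline t)-A_-s_l(\underline t)\big).
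\end{equation}
The outputs are $Tf(x,+1)=\underline t$ and $Tf(x,-1)=\overline t$. Define $T^\circ$ in the same way, with $\omega(a)=\max_{w\in B^\circ}a^\top w$.

\begin{corollary}\label{cor:tree}
We have $\ell_\rho(T^\circ f,z)\le\ell_\rho(Tf,z)$. With probability at least $1-\delta$, every $f\in\F$ satisfies
\[
\Rrob(\ell_\rho,\M f)\le\frac1n\sum_{i=1}^n\ell_\rho(T^\circ f,z_i)+\frac{4\alpha R}{\rho}\cdot\frac{\sqrt{2d\log2}+1}{\sqrt n}+3\sqrt{\frac{\log(2/\delta)}{2n}}.
\]
\end{corollary}

Thus the term $\varepsilon\alpha_{1,q}$ in \eqref{eq:KL} can be removed without increasing the empirical term. By Theorem~\ref{thm:lower}, the gap between $T$ and $\Psi$ cannot be removed at this rate.

\section{Lower bound proofs}\label{sec:lower}

By homogeneity, we take $R=\alpha_1=\alpha_2=1$. We store $k$ encoded strings of $k$ bits each in the first layer. Packing many bits into a weight matrix and reading them with a fixed function is also the plan of the non-adversarial lower bounds of \citet{daniely} and \citet{magen}. In our case, a network of small norm cannot read the bits by itself. The adversary supplies a probabilistically checkable proof of the value of a bit, and the network only checks that proof.

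\subsection{A network that checks proofs}

\begin{lemma}\label{lem:verifier}
There are absolute constants $C_0,c_0>0$ with the following property. Let $\cL\subseteq\{\pm1\}^a$ be nonempty and decided by a circuit of size $s\ge a\ge2$. Then there are an integer $N$ with $a\le N\le Cs\log^C(2s)$ and a function $H(\tau,v,u)$ on $\R\times\R^a\times\R^N$ such that:
\begin{enumerate}
\item[(a)] $H$ is a linear combination of ReLUs of linear forms. The coefficient vectors of the combination and of each form have $\ell_1$-norm at most $C_0$.
\item[(b)] $|H(\tau,v,u)-H(\tau',v',u')|\le C_0\big(|\tau-\tau'|+\|v-v'\|_{\av}+\|u-u'\|_{\av}\big)$.
\item[(c)] If $v\in\cL$, then $H(1,v,\pi(v))=1$ for some $\pi(v)\in\{\pm1\}^N$.
\item[(d)] If $v\in\{\pm1\}^a$ differs from every word of $\cL$ in at least $\delta a$ places, then $H(1,v,u)\le1-c_0\delta$ for all $u\in[-1,1]^N$.
\end{enumerate}
\end{lemma}

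\begin{proof}
Apply Lemma~\ref{lem:pcp} to a fresh copy $\tilde v$ of the input variables. This gives $M$ tests, each reading at most $q_0$ variables among $\tilde v$ and the proof variables. By repeating the list, assume $M\ge a$. Add each equality test $\tilde v_j=v_j$ exactly $\lceil M/a\rceil$ times. The total number of tests is $M'\le3M$.

If $v\in\cL$, all tests can be satisfied. Suppose instead that $v$ is as in (d). If $\tilde v$ differs from $v$ in at least $\delta a/2$ places, then at least $\delta M/2$ equality tests fail. Otherwise $\tilde v$ is at distance at least $\delta a/2$ from $\cL$, and at least $c\delta M/2$ original tests fail. In both cases, a fraction at least $c_0\delta$ of all tests fails.

Give each variable other than the $v_j$ as many coordinates of $u$ as there are tests that read it, and let its value be the mean of those coordinates. Then $a\le N\le q_0M'$. For a test that reads the values $\xi\in\R^{q'}$, form
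\[
\sum_{e\in\{\pm1\}^{q'}\text{ accepted by the test}}\max\{0,\ e^\top\xi-(q'-1)\tau\}.
\]
When $\tau=1$ and $\xi\in\{\pm1\}^{q'}$, this is the indicator that the test accepts. Let $H$ be the average of these $M'$ functions. Parts (a) and (c) are immediate. Part (d) holds because $H$ is convex in the values of the variables, so its maximum over the cube is attained at Boolean values. Finally, changes $\Delta\tau,\Delta v,\Delta u$ of the arguments change $H$ by at most
\[
2^{q_0}\Big(q_0|\Delta\tau|+\frac{\lceil M/a\rceil\,\|\Delta v\|_1+\|\Delta u\|_1}{M'}\Big).
\]
Since $a\lceil M/a\rceil\le M'$ and $N\le q_0M'$, this gives (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pf-lower}

Let $k$ be the smallest multiple of $10$ with $k^2\ge20n$.

\paragraph{Step 1: the language.}
Identify subsets $D\subseteq[k]$ with $k$-bit strings, and let $\Enc(D)\in\{\pm1\}^L$ be the code of Lemma~\ref{lem:code}. Let $\chi_1,\dots,\chi_L$ be the columns of the $L\times L$ Sylvester--Hadamard matrix. For $r\in[L]$ and $j\in[k]$, put
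\[
v(D,r,j)=\big(\chi_r,\ \Enc(D)\circ\chi_r,\ \chi_j\big)\in\{\pm1\}^{3L},\qquad
\cL=\{v(D,r,j):j\in D\}.
\]
Words with different triples $(D,r,j)$ differ in a constant fraction of places. A circuit of size $O(L\log L)$ decides $\cL$: it reads off $r$, $j$, and $D$, recomputes the word, compares, and checks that $j\in D$. Lemma~\ref{lem:verifier} now gives $H$ with $3k\le N\le k\log^Ck$, and an absolute constant $\eta>0$ such that
\begin{equation}\label{eq:sound}
H\big(1,v(D,r,j),u\big)\le1-\eta\qquad\text{whenever }j\notin D\text{ and }u\in[-1,1]^N.
\end{equation}

\paragraph{Step 2: the networks.}
A \emph{state} is a pair $(\mathbf D,\mathbf r)=((D_i)_{i\le k},(r_i)_{i\le k})$. Let $U\in\{\pm1\}^{2L\times k}$ have columns $(\chi_{r_i},\Enc(D_i)\circ\chi_{r_i})$, and let $W$ have columns $\chi_1,\dots,\chi_k$. Then $\|W\|_{\rm op}^2=L$. Call the state \emph{good} if $\|U\|^2_{\rm op}\le16L\log L$.

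Fix $\mathbf D$, and let the $r_i$ be independent and uniform. Each half of $U$ then has independent columns with identity second moment and squared norm $L$. Apply Lemma~\ref{lem:standard}(d) to each half, with $t=8L\log L$. It shows that the state is good with probability at least $1-2L^{-7}$.

Let $\lambda=4C_0^2/\eta$ and $\beta=c_1/\sqrt{\log L}$, where $c_1$ is a small absolute constant. Set
\[
m=1+2k+N,\qquad\varepsilon=\beta N^{1/p-1/2}.
\]
Since $m\le2N$, we have $\varepsilon\le m^{1/p-1/2}$. Split $x=(x^{(0)},x^{(1)},x^{(2)},x^{(3)})\in\R\times\R^k\times\R^k\times\R^N$, and define
\[
\tau=2x^{(0)},\qquad v=2\big(Ux^{(1)},Wx^{(2)}\big),\qquad u=\frac{\sqrt N}{\beta}x^{(3)},
\]
\[
F(x)=\Big(1+\lambda-\frac\eta2\Big)\tau-H(\tau,v,u)-\lambda\av(|u_l|).
\]
This is a ReLU network with one hidden layer and no biases. Its output weights have $\ell_1$-norm at most $C$, and its first-layer rows have $\ell_2$-norm at most $C\sqrt N/\beta$. Hence $f_{\mathbf D,\mathbf r}=c_2\beta F/\sqrt N$ lies in $\F$, for an absolute constant $c_2$. We put $\rho=c_2\beta\eta/(4\sqrt N)$, which is at least $n^{-1/4}\log^{-C}n$.

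For $i,j\in[k]$, let $x_{ij}=\frac12(1,e_i,e_j,0)$, where the $e_i$ are the standard basis vectors. For $j\in D_i$, let
\[
x'_{ij}=x_{ij}+\Big(0,0,0,\frac{2\beta}{\sqrt N}\,\pi\big(v(D_i,r_i,j)\big)\Big).
\]
All these points lie in $\X$, and $\|x'_{ij}-x_{ij}\|_p=2\varepsilon$. The point $x'_{ij}$ depends on the state only through $(D_i,r_i)$.

\paragraph{Step 3: robustness.}
We claim that for a good state and all $w\in B(\varepsilon)$,
\begin{equation}\label{eq:claim}
f_{\mathbf D,\mathbf r}(x_{ij}+w)\ge\rho\ \text{ if }j\notin D_i,\qquad
f_{\mathbf D,\mathbf r}(x'_{ij}+w)\le-\rho\ \text{ if }j\in D_i.
\end{equation}
At both $x_{ij}$ and $x'_{ij}$, we have $\tau=1$ and $v=v(D_i,r_i,j)$. Since $p\ge2$ and $2k+1\le N$, both $(w^{(0)},w^{(1)},w^{(2)})$ and $w^{(3)}$ have $\ell_2$-norm at most $\beta$. So $w$ changes $\tau$ by at most $2\beta$. In the norm $\|\cdot\|_{\av}$, it changes $v$ by at most $5\beta\sqrt{\log L}$ and $u$ by at most $1$. For small $c_1$, the changes in $\tau$ and $v$ move $F$ by at most $\eta/8$. It therefore suffices to show that $F\ge3\eta/8$ in the first case and $F\le-3\eta/8$ in the second, when only $u$ is perturbed. We use the inequality $C_0t-\lambda t^2/2\le\eta/8$, valid for all $t$.

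In the first case, $\|u\|_{\av}\le1$. Let $\sigma\in\{\pm1\}^N$ be a sign vector of $u$, and let $t=\|u-\sigma\|_{\av}$. Then $\av(|u_l|)=\langle u,\sigma\rangle_{\av}\le1-t^2/2$. By \eqref{eq:sound} and Lemma~\ref{lem:verifier}(b),
\[
H(1,v,u)+\lambda\av(|u_l|)\le1-\eta+C_0t+\lambda(1-t^2/2)\le1+\lambda-7\eta/8.
\]
In the second case, $\|u-2\pi\|_{\av}\le1$, where $\pi=\pi(v)$. Let $t=\|u-\pi\|_{\av}$. Expanding $\|(u-\pi)-\pi\|_{\av}^2\le1$ gives $\langle u,\pi\rangle_{\av}\ge1+t^2/2$. Therefore
\[
H(1,v,u)+\lambda\av(|u_l|)\ge1-C_0t+\lambda(1+t^2/2)\ge1+\lambda-\eta/8.
\]
This proves \eqref{eq:claim}.

\paragraph{Step 4: the distribution.}
Choose, independently and uniformly, signs $b_i\in\{\pm1\}$, sets $D_i\subseteq[k]$ of size $9k/10$, and indices $r_i\in[L]$. The distribution $P=P_{\mathbf b,\mathbf D,\mathbf r}$ first draws a block $i\in[k]$ uniformly. If $b_i=+1$, it outputs $(x_{ij},+1)$ with $j$ uniform in $[k]$. If $b_i=-1$, it outputs $(x'_{ij},-1)$ with $j$ uniform in $D_i$.

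Consider the state obtained by replacing $D_i$ with $\emptyset$ whenever $b_i=+1$. It is good with probability at least $1-2L^{-7}$. In that case its network satisfies (i), by \eqref{eq:claim}.

Now draw the sample, and define $\mathbf D'$ as follows. If $b_i=-1$, let $D_i'=D_i$. If $b_i=+1$, choose $D_i'$ uniformly among the sets of size $9k/10$ that contain the fewest indices $j$ sampled in block $i$. Let $f=f_{\mathbf D',\mathbf r}$.

Given $(\mathbf b,\mathbf r)$, the law of $\mathbf D'$ is invariant under permuting $[k]$ separately in each block. Hence $\mathbf D'$ is uniform, and $\mathbf b$, $\mathbf D'$, and $\mathbf r$ are independent. In particular, \emph{the network $f$ is independent of $\mathbf b$}. Note also that $P=P_{\mathbf b,\mathbf D',\mathbf r}$.

Each block receives at most $k/20$ sample points in expectation. By the Chernoff bound, no block receives more than $k/10$, except with probability $ke^{-k/60}$. Then $D_i'$ avoids all sampled indices in each block with $b_i=+1$. The state $(\mathbf D',\mathbf r)$ is good except with probability $2L^{-7}$. When both events hold, \eqref{eq:claim} gives $\sum_i\ell_\rho(\Psi f,z_i)=0$.

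\paragraph{Step 5: every candidate fails.}
Condition on $(\mathbf D',\mathbf r)$, which fixes the list $\Gamma f$, and let $g\in\Gamma f$. For $j\in D_i'$, the midpoint of $x_{ij}$ and $x'_{ij}$ is an allowed perturbation of both points. Let $\theta_i$ be the fraction of $j\in D_i'$ for which $g\le0$ at this midpoint. Then
\[
\Rrob(\ell_{01},g)\ge\frac1k\sum_{i=1}^k\Big(\frac9{10}\theta_i\,\mathbf 1\{b_i=+1\}+(1-\theta_i)\,\mathbf 1\{b_i=-1\}\Big).
\]
The summands are independent, lie in $[0,1]$, and have mean at least $9/20$. By Hoeffding's inequality, the right side is below $2/5$ with probability at most $e^{-k/200}$. The list has at most $e^{\sqrt n/100}\le e^{k/400}$ members, so we may take a union bound over it.

The probability that (i) or (ii) fails is thus at most $e^{-k/400}+ke^{-k/60}+4L^{-7}$, which is at most $1/n$ for large $n$. Fix $(\mathbf b,\mathbf D,\mathbf r)$ for which the conditional probability of failure is at most $1/n$. Property (i) depends only on this triple, so it holds, and (ii) holds with the stated probability. \qed

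\medskip
For Remark~\ref{rem:advice}, note that the list only had to be determined by $(\mathbf D',\mathbf r)$. This pair determines at most $2k^2$ labeled points that contain the support of $P$. Showing $t$ of them to the repair therefore produces a list of size at most $(2k^2)^t$.

\subsection{Proof of Proposition~\ref{prop:identity}}

Let $k=\lceil\log_2(2n)\rceil$, and take the code of Lemma~\ref{lem:code}, so that $L\le C\log n$. Let $P$ be uniform on the points $x_D=\frac12(1,\Enc(D)/\sqrt L,0)$ for $D\subseteq[k]$, all with label $+1$. The last block of coordinates is taken long enough for Lemma~\ref{lem:verifier} to apply to every subset of $\{\pm1\}^L$. Let $\varepsilon=c_1/\sqrt L$.

Given the sample, let $\cL$ consist of the codewords that were not sampled. Every sampled codeword is at constant relative distance from $\cL$, so Lemma~\ref{lem:verifier}(d) holds for it with an absolute gap $\eta>0$. Put
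\[
F(x)=(1-\eta/2)\tau-H(\tau,v,u),\qquad\tau=2x^{(0)},\quad v=2\sqrt L\,x^{(1)},\quad u=x^{(2)}/\varepsilon,
\]
ignoring any unused coordinates. A perturbation in $B(\varepsilon)$ leaves $u\in[-1,1]^N$, and it moves $\tau$ and each $v_l$ by at most $2c_1$. For small $c_1$, we get $F\ge\eta/4$ on the whole ball around each sampled point.

At an unsampled point, the perturbation $(0,0,\varepsilon\pi(\Enc(D)))$ gives $F=-\eta/2$. These points have mass at least $1/2$. The first-layer rows of $F$ have $\ell_1$-norm at most $C\sqrt L$, so $f=cF/\sqrt L$ has the required properties. \qed

\section{Upper bound proofs}\label{sec:upper}

\subsection{Midpoint and tree transforms}

\begin{proof}[Proof of Proposition~\ref{prop:mid}]
The second inequality holds because $B^\circ\subseteq B(\varepsilon)$. For the first, let $\xi\in x+B(\varepsilon)$. By definition, $\M f(\xi)\ge\Psi^\circ f(x,+1)$, which settles the case $y=+1$.

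Now let $x'\in\X$ satisfy $\|\xi-x'\|_p\le\varepsilon$, and put $w=(x'-x)/2$. Then $\|w\|_p\le\varepsilon$ and $\|w\|_2\le R$, so $\pm w\in B^\circ$. Hence
\[
\Psi^\circ f(x',+1)\le f(x'-w)=f(x+w)\le\Psi^\circ f(x,-1).
\]
Taking the supremum over $x'$ gives $\M f(\xi)\le\Psi^\circ f(x,-1)$, which settles the case $y=-1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tree}]
By induction over \eqref{eq:ibp}, the intervals for $T^\circ$ lie inside those for $T$, and they contain the pre-activations at $x+w$ for every $w\in B^\circ$. So $\ell_\rho(\Psi^\circ f,z)\le\ell_\rho(T^\circ f,z)\le\ell_\rho(Tf,z)$.

The update \eqref{eq:ibp} is symmetric under exchanging $\underline t$ and $\overline t$. Thus $T^\circ f$ is a network of twice the width on the input $(x,Ry)$, with first-layer rows $(a_j,\mp\omega(a_j)/R)$ and unchanged norms in the later layers. Since $\omega(a)\le R\|a\|_2$, these rows have norm at most $\sqrt2\alpha_1$, and the input has norm at most $\sqrt2R$. Now apply Lemma~\ref{lem:standard}(a), Lemma~\ref{lem:standard}(b), and Proposition~\ref{prop:mid}.
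\end{proof}

\subsection{Entropy bounds}

From now on, we take $R=\alpha_l=1$. This loses no generality, since we can replace each $s_l(t)$ by $s_l(c_lt)/c_l$ for a suitable $c_l>0$. Write $\mathcal N(\mathcal G,\Omega,\gamma)$ for the $\gamma$-covering number of $\mathcal G$ in the supremum norm on $\Omega$. In the next lemma, $d=0$ refers to linear functions of norm at most $1$.

\begin{lemma}\label{lem:cover}
Let $\Omega$ be a finite subset of the Euclidean ball of radius $2$, let $0<\gamma\le1/2$, and put $A=\log(2|\Omega|/\gamma)$. For every $d\ge0$,
\[
\log\mathcal N(\F,\Omega,\gamma)\le C(d+1)\gamma^{-2}A\log^2(3A).
\]
\end{lemma}

\begin{proof}
If $v$ points are $t$-shattered, then the Rademacher complexity on those points is at least $t/2$. So $v\le C(d+1)/t^2$ by Lemma~\ref{lem:standard}(b). Apply Lemma~\ref{lem:RV} to $\F/2$ with $\zeta=1/\log(3A)$, for which $A^\zeta\le e$.
\end{proof}

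The network will see $B^\circ$ only through a low-dimensional linear image. That image depends on the network, so we must count the possible images. The following lemma does so with no dependence on $m$, $p$, or $\varepsilon$. It is in the spirit of the approximation of zonoids by zonotopes \citep{blm}.

\begin{lemma}\label{lem:bodies}
For $0<\gamma\le1/2$, the family $\{VB^\circ:V\in\R^{k\times m},\ \|V\|_F\le1\}$ can be covered by $\exp\big(Ck\gamma^{-2}\log^C(2/\gamma)\big)$ balls of radius $\gamma$ in the Hausdorff distance.
\end{lemma}

\begin{proof}
A \emph{configuration} of size $N$ is a list $(v_i,\kappa_i)_{i\le N}$ with $v_i\in\R^k$, $\|v_i\|_2\le1$, and $\kappa_i>0$. Put $c_i(u)=|\kappa_iu|^p$. For $p=\infty$, this means $0$ if $|\kappa_iu|\le1$ and $+\infty$ otherwise. The \emph{body} of the configuration is
\[
K=\big\{\av(u_iv_i):\av(u_i^2)\le1,\ \av(c_i(u_i))\le1\big\}.
\]

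\paragraph{Step 1: each $VB^\circ/\sqrt2$ is a body.}
Let $V_1,\dots,V_m$ be the columns of $V$, and let $N\ge2m$ be any power of two. Choose positive integers $N_l\ge N\|V_l\|_2^2/2$ that sum to $N$, and put $\nu_l=N_l/N$. List the pair
\[
\big(V_l/\sqrt{2\nu_l},\ \nu_l^{1/2-1/p}/\varepsilon\big)
\]
exactly $N_l$ times. By Jensen's inequality, we may take $u$ to be constant on the copies of each pair. The substitution $w_l=\sqrt{\nu_l}\,u_l$ then shows that $VB^\circ=\sqrt2K$.

\paragraph{Step 2: halving.}
Let $N$ be even, and let $\Delta=C_1\log^2N/\sqrt N$ for a large absolute constant $C_1$. We show that some sublist of size $N/2$ has a body $K'$ within Hausdorff distance $6\Delta$ of $K$.

Fix a unit vector $\theta$, and put $t_i=|v_i^\top\theta|$. Let $h\le1$ be the support function of $K$ at $\theta$. For $\lambda,\mu>0$, define
\[
\varphi_i(t)=\max_{u\ge0}\{tu-\mu u^2-\lambda c_i(u)\},\qquad G(\lambda,\mu)=\lambda+\mu+\av(\varphi_i(t_i)),
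\]
and let $u_i$ be the maximizer at $t=t_i$. By Lagrangian duality, $h=\inf G$. Raising $\lambda$ and $\mu$ by at most $\Delta$ each raises $G$ by at most $2\Delta$. Also $G\ge\lambda+\mu$. So on the grid $\mathcal A=\{\Delta,2\Delta,\dots,\lceil2/\Delta\rceil\Delta\}^2$, which has at most $CN$ points,
\begin{equation}\label{eq:grid}
h\le\min_{\mathcal A}G\le h+2\Delta.
\end{equation}

We claim that there are signs with $\sigma_{2i}=-\sigma_{2i-1}$ such that
\begin{equation}\label{eq:signs}
\big|\av(\sigma_i\varphi_i(t_i))\big|\le\Delta\|u\|_{\av}\qquad\text{for all unit }\theta\text{ and all }(\lambda,\mu)\in\mathcal A.
\end{equation}
The function $\varphi_i$ is convex and increasing on $[0,\infty)$, vanishes at $0$, and has $u_i$ as a subgradient at $t_i$. Hence it is $u_i$-Lipschitz on $[0,t_i]$. To exploit this, we approximate $t=(t_i)$ from below.

Let $J=\lceil\frac12\log_2N\rceil$. For $1\le j\le J$, Lemma~\ref{lem:cover} with $d=0$ gives a $2^{-j}$-net, in the supremum norm, for the possible vectors $t$. Its size is at most $\exp(C4^j\log^2N)$. Take a nearest net point, subtract $2^{-j}$ from each entry, and take positive parts. This gives a vector $t^{(j)}\ge0$ with $t_i-2^{1-j}\le t_i^{(j)}\le t_i$. Put $t^{(0)}=0$. The increments
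\[
\delta^{(j)}_i=\varphi_i(t_i^{(j)})-\varphi_i(t_i^{(j-1)})
\]
satisfy $|\delta_i^{(j)}|\le4\cdot2^{-j}u_i$. As $\theta$ and $(\lambda,\mu)\in\mathcal A$ vary, the vector $\delta^{(j)}$ takes at most $\exp(C4^j\log^2N)$ values.

Choose the $\sigma_{2i}$ independently and uniformly. By Hoeffding's inequality and a union bound, with positive probability all of these vectors, for all $j$, satisfy
\[
\Big|\sum_i\sigma_i\delta^{(j)}_i\Big|\le C2^j(\log N)\|\delta^{(j)}\|_2\le C(\log N)\|u\|_2.
\]
The remainder satisfies $\sum_i|\varphi_i(t_i)-\varphi_i(t_i^{(J)})|\le2^{1-J}\|u\|_1\le2\|u\|_2$. Summing over $j$ and dividing by $N$ proves \eqref{eq:signs}.

Next we control $\|u\|_{\av}$. By strong concavity, the objective defining $\varphi_i(t_i)$ is at most $\varphi_i(t_i)-\mu(u'-u_i)^2$ at any $u'\ge0$. Since $(u'-u_i)^2+u'^2\ge u_i^2/2$, doubling $\mu$ lowers $\varphi_i(t_i)$ by at least $\mu u_i^2/2$. Thus
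\[
h\le G(\lambda,2\mu)\le G(\lambda,\mu)+\mu-\frac\mu2\|u\|^2_{\av}.
\]
On $\mathcal A$ we have $\mu\ge\Delta$, so $\|u\|_{\av}^2\le2+2(G-h)/\Delta$.

Keep the indices with $\sigma_i=+1$. This sublist has dual function $G'=G+\av(\sigma_i\varphi_i(t_i))$. By \eqref{eq:signs}, on $\mathcal A$,
\[
|G'-G|\le\sqrt2\Delta+\sqrt{2\Delta(G-h)}\le3\Delta+\tfrac12(G-h).
\]
Together with \eqref{eq:grid}, this gives $h-3\Delta\le\min_{\mathcal A}G'\le h+6\Delta$. Inequality \eqref{eq:grid} also holds for $G'$ and the support function $h'$ of $K'$. Hence $|h'-h|\le6\Delta$ for every unit $\theta$, as required.

\paragraph{Step 3: counting.}
Halve repeatedly, down to a power of two $N_0\le C\gamma^{-2}\log^4(2/\gamma)$. The errors add up to at most $C\log^2N_0/\sqrt{N_0}$, which we can make at most $\gamma$. We then make three changes, each of which moves the body by at most $\gamma$.

First, where $\kappa_i>1/\gamma$, replace $(v_i,\kappa_i)$ by $(0,1/\gamma)$. These indices contribute at most $\gamma\av(\kappa_i|u_i|)\le\gamma$ to any point of the body. Second, round each $\kappa_i$ up to a multiple of $\gamma/\sqrt{N_0}$. If $u$ was feasible, then $|u_i|\le\sqrt{N_0}$, so $u/(1+\gamma)$ is feasible afterwards. Third, move each $v_i$ to a $\gamma$-net of the unit ball.

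At most $\exp(CkN_0\log(2/\gamma))$ configurations remain. Rescaling $\gamma$ by a constant completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We follow \citet{mustafa} in reducing the problem to supremum-norm covers on a net of perturbed points. The difference is that our net lives in a subspace chosen by the network. Let $0<\gamma\le1/2$ and $k=\lceil\gamma^{-2}\rceil$. By appending unused coordinates, assume $m\ge k$.

\paragraph{Step 1: reducing the dimension.}
Let $f\in\F$ have first-layer rows $a_j$. Put $\nu=|A^{(d+1)}|\cdots|A^{(2)}|$, with entrywise absolute values, so that $\sum_j\nu_j\le1$. Let $\Sigma=\sum_j\nu_ja_ja_j^\top$. Since the activations are $1$-Lipschitz,
\[
|f(\xi)-f(\xi')|\le\sum_j\nu_j|a_j^\top(\xi-\xi')|\le\|\Sigma^{1/2}(\xi-\xi')\|_2.
\]
The trace of $\Sigma$ is at most $1$, so its $i$th largest eigenvalue is at most $1/i$.

Let the rows of $Q\in\R^{k\times m}$ be the top $k$ orthonormal eigenvectors, in order. Let $\Lambda=\operatorname{diag}(i^{-1/2})_{i\le k}$. The function $\tilde f(\xi)=f(Q^\top\xi)$ is a network on $\R^k$ obeying the same norm constraints. It satisfies
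\begin{equation}\label{eq:reduce}
|f(\xi)-\tilde f(Q\xi)|\le\gamma\|\xi\|_2,\qquad|\tilde f(\xi)-\tilde f(\xi')|\le\|\Lambda(\xi-\xi')\|_2.
\end{equation}
In particular, $\Psi^\circ f(x_i,+1)$ is within $2\gamma$ of $\min_{u\in QB^\circ}\tilde f(Qx_i+u)$.

\paragraph{Step 2: partitioning the class.}
We partition $\F$ so that any two networks $f,f'$ in one cell satisfy:
\begin{enumerate}
\item[(1)] $|\tilde f-\tilde f'|\le4\gamma$ on the ball of radius $2$ in $\R^k$;
\item[(2)] $\|Qx_i-Q'x_i\|_\infty\le2\gamma$ for all $i\le n$;
\item[(3)] $\Lambda QB^\circ$ and $\Lambda Q'B^\circ$ are within Hausdorff distance $2\gamma\|\Lambda\|_F$.
\end{enumerate}
For (1), apply Lemma~\ref{lem:cover} on a $\gamma$-net of the ball with at most $(5/\gamma)^k$ points, and use that the networks are $1$-Lipschitz. For (2), apply Lemma~\ref{lem:cover} with $d=0$ to each of the $k$ rows of $Q$. For (3), apply Lemma~\ref{lem:bodies} with $V=\Lambda Q/\|\Lambda\|_F$. The logarithm of the number of cells is at most
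\[
Cdk\gamma^{-2}\log^C(n/\gamma)\le Cd\gamma^{-4}\log^C(n/\gamma).
\]

Let $f$ and $f'$ share a cell. For $u\in QB^\circ$, property (3) gives $u'\in Q'B^\circ$ with $\|\Lambda(u-u')\|_2\le2\gamma\|\Lambda\|_F$. By (1), (2), and \eqref{eq:reduce},
\[
\tilde f'(Q'x_i+u')\le\tilde f(Q'x_i+u')+4\gamma\le\tilde f(Qx_i+u)+4\gamma+4\gamma\|\Lambda\|_F.
\]
The same holds with $f$ and $f'$ exchanged, and $\|\Lambda\|_F^2\le1+\log k$. Therefore
\[
\max_i\big|\Psi^\circ f(x_i,+1)-\Psi^\circ f'(x_i,+1)\big|\le C\gamma\sqrt{\log(2/\gamma)}.
\]

\paragraph{Step 3: chaining.}
We have $\Psi^\circ f(x,-1)=-\Psi^\circ(-f)(x,+1)$ and $-f\in\F$. So accounting for both labels at most squares the number of cells. After rescaling $\gamma$, we obtain
\[
\log\mathcal N\big(\Psi^\circ\F,\{z_i\},t\big)\le Cdt^{-4}\log^C(2n/t)\qquad\text{for }0<t\le2.
\]
The functions in $\Psi^\circ\F$ are bounded by $2$, so the theorem is trivial if $d\ge n$. Otherwise, Lemma~\ref{lem:standard}(c) gives
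\[
\Rad(\Psi^\circ\F)\le4\gamma+\frac{C\sqrt d\,\log^C(2n/\gamma)}{\gamma\sqrt n}\qquad\text{for }0<\gamma\le1.
\]
Taking $\gamma=(d/n)^{1/4}$ completes the proof. \qed

\section{Discussion}\label{sec:disc}

We have located the limit of the transformation method for norm-constrained networks. The radius and the dual norm can be removed from its bounds. The relaxation in the empirical term can be removed only by slowing the rate from $n^{-1/2}$ to $n^{-1/4}$, whatever is done to the network afterwards.

Several questions remain. Our bounds match only up to logarithms and the dependence on depth. The lower bound uses a particular radius, covers only $p\ge2$, and does not apply to the smaller class with a Frobenius constraint on the first layer. The midpoint transform is defined by an optimization over $\X$, and we make no claim that it can be evaluated efficiently. Finally, one could judge the repaired predictor at a smaller radius than the one used in training. Our proof relies on two intersecting balls whose centers the network labels differently and robustly. This cannot happen if the radius is halved, and we do not know whether giving up that much restores the rate $n^{-1/2}$.

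\appendix
\section{Auxiliary lemmas}\label{app}

The first lemma is the quasilinear-size PCP of proximity, or assignment tester, of \citet{dinur}, which builds on \citet{bss}. We write its constant-size alphabet in binary.

\begin{lemma}\label{lem:pcp}
There are absolute constants $q_0\ge2$ and $0<c\le1$ with the following property. Let a Boolean circuit of size $s\ge a$ decide a nonempty set $\cL\subseteq\{\pm1\}^a$. Then there is a list of at most $Cs\log^C(2s)$ tests, each reading at most $q_0$ Boolean variables among the input $v$ and additional proof variables, such that the following hold. If $v\in\cL$, some proof satisfies all the tests. If $v$ differs from every word of $\cL$ in at least $\delta a$ places, every proof violates at least a fraction $c\delta$ of the tests.
\end{lemma}

The next lemma follows from \citet{spielman} by padding.

\begin{lemma}\label{lem:code}
For every $k$, there are a power of two $L\in[k,Ck]$ and a map $\Enc:\{0,1\}^k\to\{\pm1\}^L$ computed by a circuit of size at most $Ck$. The message appears in $k$ fixed coordinates of its codeword, and distinct codewords differ in at least $cL$ places.
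\end{lemma}

A set is \emph{$t$-shattered} by $\mathcal G$ if there is a function $g_0$ on it such that, for each subset, some $g\in\mathcal G$ is at least $g_0+t$ on the subset and at most $g_0$ on its complement. The following is a consequence of Theorem~4.4 of \citet{rv}.

\begin{lemma}\label{lem:RV}
Let $\mathcal G$ be a class of functions from a finite set $\Omega$ to $[-1,1]$, and let $0<t\le1/2$ and $0<\zeta<1$. If every $c\zeta t$-shattered set has at most $v$ points, where $v\ge1$, then
\[
\log\mathcal N(\mathcal G,\Omega,t)\le Cv\log^{1+\zeta}(2|\Omega|/t).
\]
\end{lemma}

\begin{lemma}\label{lem:standard}
\leavevmode
\begin{enumerate}
\item[(a)] \citep{mohri} With probability at least $1-\delta$, every $g\in\mathcal G$ satisfies
\[
\E\,\ell_\rho(g,z)\le\frac1n\sum_{i=1}^n\ell_\rho(g,z_i)+\frac2\rho\Rad(\mathcal G)+3\sqrt{\frac{\log(2/\delta)}{2n}}.
\]
\item[(b)] On any $n\ge1$ points of norm at most $R$, we have $\Rad(\F)\le\alpha R(\sqrt{2d\log2}+1)/\sqrt n$. This is the case $\varepsilon=0$ of \eqref{eq:KL}, and it comes from the peeling argument of \citet{golowich}.
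\item[(c)] \citep{sst} If the functions in $\mathcal G$ are bounded by $2$, then for $0<\gamma\le2$,
\[
\Rad(\mathcal G)\le4\gamma+\frac{12}{\sqrt n}\int_\gamma^2\sqrt{\log\mathcal N(\mathcal G,\{z_i\},t)}\,dt.
\]
\item[(d)] \citep[Theorem~1.1]{tropp} Let $X_i$ be independent positive semidefinite $L\times L$ matrices with $\|X_i\|_{\rm op}\le b$, and let $\mu=\|\sum_i\E X_i\|_{\rm op}$. For $t\ge\mu$,
\[
\mathbb P\Big\{\Big\|\sum_iX_i\Big\|_{\rm op}\ge t\Big\}\le L\,(e\mu/t)^{t/b}.
\]
\end{enumerate}
\end{lemma}

\end{document}
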